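# The Staircase Rank: Exact Worst-Case Ranks for Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

If a frozen network observes a weight update only through a linear map $\Phi$ of rank $d$, then trace-norm-regularized fine-tuning has a global minimizer whose rank $r$ satisfies $r(r+1)/2\le d$ (Nguyen-Chi et al., 2026). We replace this bound by the optimal one for every $\Phi$. Define the *staircase rank* $\theta(\Phi)$ as the largest $r$ for which the vectors $\Phi(u_iv_j^\top)$, $i+j\le r+1$, can be linearly independent. We prove that a global minimizer of rank at most $\theta(\Phi)$ always exists. Conversely, after a change of input and output coordinates, a least-squares loss has a unique minimizer of rank exactly $\theta(\Phi)$. We also show that projector compression and dimension counting, used together, determine $\theta(\Phi)$ within a factor of two. For attention we obtain closed forms. On $N$ causal sequences of length $\varrho$, the worst-case rank of a query or key update is the largest $r$, up to the head dimension, with $r(r+1)\le N\varrho(\varrho-1)$. This is about $\varrho\sqrt N$, whereas the previous bound was $N(\varrho-1)$. The same invariant governs the rank of the generically perturbed LoRA factorization.

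## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a weight matrix by adding a product $T=UV^\top$ with few columns. Weight decay on the factors amounts to a trace-norm penalty on $T$ (Recht et al., 2010). The smallest width that loses nothing is therefore the least rank of a global minimizer of the trace-norm problem.

Nguyen-Chi et al. (2026) bound this rank without linearizing the network. They note that the loss sees $T$ only through a linear map $\Phi$. Their main theorem gives a minimizer of rank at most $\tau(\operatorname{rank}\Phi)$, where

$$
t(r):=\frac{r(r+1)}2,\qquad \tau(d):=\max\{r:t(r)\le d\}.
$$

For attention they use a second argument, which compresses $T$ by projectors. Neither argument dominates the other, and both can be far from the truth. This leaves the following question.

> *Given the map $\Phi$, what is the largest rank that a loss can force?*

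**Contributions.** We answer this question for every $\Phi$, up to the choice of coordinates on the two sides of $T$. The earlier bounds do not depend on these coordinates, so our answer is the best possible bound of their kind.

| | This work | Nguyen-Chi et al. (2026) |
|---|---|---|
| One block | $\theta(\Phi)$, attained for every $\Phi$ | $\tau(\operatorname{rank}\Phi)$ |
| Query or key, $N$ causal sequences of length $\varrho$ | $\min\{d_k,\tau(N\varrho(\varrho-1)/2)\}$, attained | $\min\{d_k,N(\varrho-1)\}$ |
| Query or key, $N\ge2$ unmasked sequences | $\min\{d_k,\tau(N\varrho(\varrho-1))\}$, attained | $\min\{d_k,N(\varrho-1)\}$ |
| Width excluding full-rank stationary points, one perturbed block | $\theta(\Phi)+1$ | $\tau(\operatorname{rank}\Phi)+1$ |

*Table 1: Rank bounds. The head dimension is $d_k$. In both papers the attention bounds may also be capped by the ranks of the feature matrices.*

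- **The exact worst-case rank.** The staircase rank is an upper bound for every loss and is attained for every map (Theorem 4.1). The upper bound holds for all blocks of a network at once (Theorem 4.2).
- **A formula within a factor of two.** The best way to discard some rows and columns and count the remaining measurements gives a bound between $\theta$ and $2\theta$ (Theorem 4.3).
- **Exact ranks for attention.** We determine the worst-case query and key ranks, saving a factor of order $\sqrt N$ below the head dimension (Theorem 4.4).
- **The factorized objective.** After a generic perturbation, $\theta$ bounds the rank of stationary points for one block, and of local minimizers for any number of blocks (Theorem 4.5).

## 2 Related works

**Rank in LoRA.** The closest work is Nguyen-Chi et al. (2026), whose setting we adopt. Jang et al. (2024) earlier proved a bound of the form $\tau(d)$ in the NTK regime. Kim et al. (2025) and Zhang et al. (2026) assume a low-rank minimizer and study the landscape under restricted curvature. Conangla Planes (2026) bounds the error of approximating a given attention target at a given rank. Our subject is the rank needed for exact regularized optimality.

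**Ranks of extreme points.** The bound $\tau(d)$ goes back to Barvinok (1995) and Pataki (1998); see Boyer et al. (2019) for its place among representer theorems. Our descent step, Lemma A.2, is their standard move inside a face. Im and Wolkowicz (2021) strengthen the bound for semidefinite programs without strict feasibility. Li and Xie (2023) and Fadili et al. (2023) show that bounds in terms of the number of measurements are attained by specially constructed maps. In Theorem 4.1 the map is prescribed.

**Algebraic tools.** We use the dual Cauchy decomposition (Howe, 1995) and Fulton's (2000) form of the Horn theorem of Klyachko (1998) and Knutson and Tao (1999). Reducing such inequalities to dominance for staircase weights is in the spirit of Chirivì et al. (2017). The proof of Theorem 4.3 differentiates a generic linear dependence, an idea found in Flanders (1962) and Cohen and Moshkovitz (2022). The genericity arguments for Theorem 4.5 follow familiar lines from semidefinite programming (Alizadeh et al., 1997; Burer and Monteiro, 2005).

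## 3 Problem setup

**One adapted block.** Let $\Phi:\mathbb R^{m\times n}\to\mathcal E$ be a linear map into a Euclidean space. Write $d_\Phi=\operatorname{rank}\Phi$ and $\mathcal G=\mathcal R(\Phi^\star)=(\ker\Phi)^\perp$. We study

$$
\min_T\; g(\Phi(T))+\lambda\|T\|_\star,\qquad\lambda>0. \tag{3.1}
$$

Throughout, losses are real-valued, lower semicontinuous and bounded below. They need not be convex. Global minimizers exist by coercivity.

**Definition 3.1 (Staircase rank).** The number $\theta(\Phi)$ is the largest $r\ge0$ for which there are $u_1,\dots,u_r\in\mathbb R^m$ and $v_1,\dots,v_r\in\mathbb R^n$ such that the $t(r)$ vectors

$$
\Phi(u_iv_j^\top),\qquad i+j\le r+1,
$$

are linearly independent.

The index set is the Young diagram of the partition $\delta_r=(r,r-1,\dots,1)$. Its first column forces the $u_i$ to be independent, and its first row does the same for the $v_j$. Hence

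$$
\theta(\Phi)\le\min\{m,n,\tau(d_\Phi)\}.
$$

Likewise, $\theta(\Phi)\le k$ if the columns of all matrices in $\mathcal G$, or the rows of all of them, lie in one $k$-dimensional subspace. For $\Phi(T)=TH$ we get $\theta(\Phi)=\min\{m,\operatorname{rank}H\}$.

The staircase rank is unchanged by transposition and by passing to

$$
\Phi_{A,B}(T):=\Phi(ATB^\top),\qquad A,B\text{ invertible}.
$$

Independence is the nonvanishing of a polynomial. Thus $\theta(\Phi)$ can be computed with probability one by rank tests on Gaussian vectors.

**Several blocks.** A loss $\mathcal L(T_1,\dots,T_J)$ has *blockwise bottlenecks* if, for each $j$ and each value of the other blocks, it depends on $T_j$ only through a linear map $\Phi_j(T_j)$. The map $\Phi_j$ may depend on the other blocks in any way. This includes the $L$-stage model of Nguyen-Chi et al. and their adapted output projections. The objective is $\mathcal L+\sum_j\lambda_j\|T_j\|_\star$ with all $\lambda_j>0$. A global minimizer is *rank-minimal* if it has the least total rank among global minimizers.

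**Attention.** Sample $i\in[N]$ presents tokens $x_{i1},\dots,x_{i\varrho_i}$ to a head. Let $H$ be the matrix of all these tokens. The score of key $b$ for query $a$ is

$$
\big((W_K+T_K)x_{ib}\big)^\top\big((W_Q+T_Q)x_{ia}\big)/\sqrt{d_k}.
$$

Each query applies softmax to its nonempty set of unmasked keys. Put

$$
d_{\rm att}:=\sum_{i,a}\big(\#\{\text{unmasked keys of query }a\text{ in sample }i\}-1\big).
$$

This equals $\sum_i\varrho_i(\varrho_i-1)/2$ for the causal mask and $\sum_i\varrho_i(\varrho_i-1)$ without a mask.

## 4 Main results

### 4.1 The exact worst-case rank

**Theorem 4.1 (Optimal rank bound).** *Let $\Phi$ be any linear map and let $\theta=\theta(\Phi)$.*

*(i) For every loss, every $\lambda>0$ and every global minimizer $\tilde T$ of (3.1), there is a global minimizer $T^\star$ with $\Phi(T^\star)=\Phi(\tilde T)$ and $\operatorname{rank}T^\star\le\theta$.*

*(ii) There are invertible $A,B$ and a matrix $T_0$ of rank $\theta$ such that problem (3.1) for the map $\Phi_{A,B}$ has the following properties.*

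- *(a) For each $\lambda>0$, some loss $g(y)=\frac12\|y-b\|^2$ makes $T_0$ the unique global minimizer.*
- *(b) If $g\ge0$ vanishes exactly at $\Phi_{A,B}(T_0)$, then for all sufficiently small $\lambda$ every global minimizer has rank at least $\theta$.*

*Consequently,*

$$
\max_{A,B,g,\lambda}\ \min\Big\{\operatorname{rank}T:\ T\in\operatorname{argmin}\big(g\circ\Phi_{A,B}+\lambda\|\cdot\|_\star\big)\Big\}=\theta(\Phi).
$$

**Proof idea.** The two directions ask for different things. A minimizer whose rank cannot be lowered makes $\Phi$ injective on a copy of the *symmetric* matrices. To construct a high-rank minimizer we need a dual certificate, which we can build from a copy of the *triangular* matrices on which $\Phi$ is injective. The main step shows that one kind of copy exists exactly when the other does. The reason is that their Plücker vectors lie in the same irreducible representation. Details are in Appendix A.1.

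**Theorem 4.2 (Several blocks).** *If the loss has blockwise bottlenecks, every rank-minimal global minimizer satisfies $\operatorname{rank}T_j\le\theta(\Phi_j)$ for all $j$, where $\Phi_j$ is evaluated at that minimizer.*

### 4.2 Compression and counting

For subspaces $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$, let $d_\Phi(\mathcal X,\mathcal Y)$ be the dimension of the span of $\{\Phi(xy^\top):x\in\mathcal X,\ y\in\mathcal Y\}$. Define

$$
h(\Phi):=\min_{\mathcal X,\mathcal Y}\Big[\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y+\tau\big(d_\Phi(\mathcal X,\mathcal Y)\big)\Big].
$$

**Theorem 4.3 (Characterization within a factor of two).** *Every linear map satisfies $\theta(\Phi)\le h(\Phi)\le2\theta(\Phi)$.*

**Interpretation.** Taking both subspaces to be full gives the dimension count $\tau(d_\Phi)$. Taking one to be the kernel of a compressing projector gives the projector bound. A mixture can beat both by an unbounded factor.

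For example, let $\Phi$ record the first row, the first column and the trace of an $n\times n$ matrix, with $n\ge2$. Counting gives $\tau(2n)\approx2\sqrt n$, and no proper projector leaves $\Phi$ unchanged. But $\mathcal X=\mathcal Y=e_1^\perp$ gives $\theta(\Phi)\le3$. The second inequality of the theorem says that, up to a factor of two, such mixtures explain every instance of small worst-case rank.

### 4.3 Exact ranks for attention

**Theorem 4.4 (Query and key ranks).**

*(i) Adapt any collection of query, key, value and output blocks in any number of layers, each head having its own query and key blocks. At every rank-minimal global minimizer, each head satisfies*

$$
\operatorname{rank}T_Q,\ \operatorname{rank}T_K\ \le\ \min\Big\{d_k,\ \operatorname{rank}H,\ \sum_i(\varrho_i-1),\ \tau(d_{\rm att})\Big\},
$$

*where $H$ is evaluated at that minimizer.*

*(ii) Suppose that either the mask is causal and the lengths are arbitrary, or there is no mask and there are $N\ge2$ sequences of equal length. Fix any $d_k$ and put $r=\min\{d_k,\tau(d_{\rm att})\}$. There are tokens, frozen weights and target outputs for one self-attention head with the following property. When $T_Q$ is trained under squared output error and $\lambda$ is sufficiently small, every global minimizer has rank at least $r$. The same holds with $T_K$ in place of $T_Q$. The construction uses token dimension $2r+\max_i\varrho_i$ and value dimension $\max_i\varrho_i$.*

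**Interpretation.** The first three terms in (i) are those of Nguyen-Chi et al. (2026, Theorem 4.4). The fourth comes from counting score differences. For $16$ causal sequences of length $20$, their count is $304$, above a typical head dimension of $128$, while $\tau(d_{\rm att})=77$.

The harder statement is (ii). The measurements made by one sequence share their query and key vectors, so they could be unavoidably dependent. This does happen for a single unmasked sequence, where $\varrho-1$ is about $\tau(d_{\rm att})/\sqrt2$. Part (ii) shows that in the stated cases the count is exact.

**Proof idea.** One sequence observes a Young diagram of scores. We show that several diagrams together support a staircase whenever a Littlewood–Richardson coefficient is nonzero. We then verify Horn's inequalities for that coefficient. See Appendix A.3.

### 4.4 Generic rank of the factorized objective

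Write $R_j=\left[\begin{smallmatrix}U_j\\V_j\end{smallmatrix}\right]$, with any fixed number of columns. For $P_j\succeq0$, the perturbed LoRA objective of Nguyen-Chi et al. is

$$
\mathcal L(\{U_jV_j^\top\})+\tfrac12\sum_j\langle\lambda_jI+P_j,\ R_jR_j^\top\rangle. \tag{4.1}
$$

**Theorem 4.5 (Generic rank bounds).**

*(i) Consider one block and fix $\Phi$ and $\lambda$. For almost every $P\succeq0$, simultaneously for all widths and all differentiable losses that factor through $\Phi$, every first-order stationary point of (4.1) has $\operatorname{rank}R\le\theta(\Phi)$.*

*(ii) Fix a loss with blockwise bottlenecks. For almost every tuple $\{P_j\}$, every local minimizer of (4.1) has $\operatorname{rank}R_j\le\theta(\Phi_j)$ for all $j$.*

*(iii) For the map and loss of Theorem 4.1(ii)(a), any width at least $\theta(\Phi)$, and all sufficiently small $P$, every global minimizer of (4.1) has $\operatorname{rank}R\ge\theta(\Phi)$.*

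The multilayer threshold of Nguyen-Chi et al. adds the dimensions of all upstream bottlenecks and requires smoothness. Part (ii) needs neither, although it covers only local minimizers.

## 5 Conclusion

The staircase rank is the exact worst-case rank of a trace-norm-regularized bottleneck. It can be computed by linear algebra, it is described within a factor of two by compression and counting, and it has a closed form in the worst case for query and key updates.

**Limitations.** Sharpness is over losses and coordinates, and the matrices $A,B$ may be badly conditioned. A particular task in particular coordinates can need much less rank. For large datasets, Theorem 4.4 says that the worst case is the full head dimension. With several blocks, $\Phi_j$ depends on the minimizer, although the bound $\tau(d_{\rm att})$ does not. We do not know whether the factor two in Theorem 4.3 is optimal. We prove no convergence guarantees and report no experiments.

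## References

- F. Alizadeh, J.-P. Haeberly, M. Overton (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77.
- A. Barvinok (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13.
- C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss (2019). On representer theorems and convex regularization. arXiv:1806.09810.
- S. Burer, R. Monteiro (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Program.* 103.
- R. Chirivì, S. Kumar, A. Maffei (2017). Components of $V(\rho)\otimes V(\rho)$. *Transform. Groups* 22.
- A. Cohen, G. Moshkovitz (2022). Structure vs. randomness for bilinear maps. *Discrete Analysis*.
- G. Conangla Planes (2026). How much rank does LoRA need? Rank–error bounds for Transformer attention. arXiv:2608.26052.
- J. Fadili, T. Nghia, D. Phan (2023). Geometric characterizations for strong minima with applications to nuclear norm minimization problems. arXiv:2308.09224.
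- H. Flanders (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.
- W. Fulton (2000). Eigenvalues of majorized Hermitian matrices and Littlewood–Richardson coefficients. *Linear Algebra Appl.* 319. arXiv:math/0209240.
- R. Howe (1995). Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In *The Schur Lectures (1992)*.
- E. Hu et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- J. Im, H. Wolkowicz (2021). A strengthened Barvinok–Pataki bound on SDP rank. *Oper. Res. Lett.* 49.
- U. Jang, J. Lee, E. Ryu (2024). LoRA training in the NTK regime has no spurious local minima. *ICML*.
- J. Kim, J. Kim, E. Ryu (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML*.
- A. Klyachko (1998). Stable bundles, representation theory and Hermitian operators. *Selecta Math.* 4.
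- A. Knutson, T. Tao (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.* 12.
- Y. Li, W. Xie (2023). On the partial convexification for low-rank spectral optimization: Rank bounds and algorithms. arXiv:2305.07638.
- L. Nguyen-Chi, Q. Nguyen, T. Nguyen-Cung, B. T. Nguyen (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
- G. Pataki (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23.
- B. Recht, M. Fazel, P. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.
- B. Zhang, C. Fang, X. Ma, J. Teng, Z. Ma (2026). A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.

## A Proofs for Main results

We identify a partition $\nu$ with its diagram $\{(i,j):j\le\nu_i\}$ and write $\nu'$ for its conjugate. The matrix units are $E_{ij}$, and $\mathbb S^r$ is the space of symmetric $r\times r$ matrices. The group $GL_m\times GL_n$ acts on $\mathbb R^{m\times n}$ by $T\mapsto ATB^\top$.

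**Dual Cauchy decomposition** (Howe, 1995, §4.1). We have

$$
\Lambda^D(\mathbb R^{m\times n})=\bigoplus_\nu M_\nu,\qquad M_\nu\cong S_\nu(\mathbb R^m)\otimes S_{\nu'}(\mathbb R^n).
$$

Here $S_\nu$ is the Schur functor, and $\nu$ ranges over the partitions of $D$ with at most $m$ rows and $n$ columns. The summands are absolutely irreducible and pairwise nonisomorphic. The summand $M_\nu$ contains the highest weight vector

$$
\omega_\nu:=\bigwedge_{(i,j)\in\nu}E_{ij}.
$$

Since the group is closed under transposition, the summands are mutually orthogonal. Let $\pi_\nu$ be the projection onto $M_\nu$, with $\pi_\nu=0$ if $\nu$ does not fit.

### A.1 Proofs for Section 4.1

**Lemma A.1 (Symmetric and triangular tests agree).** *For $r\ge1$ and $D=t(r)$, the following are equivalent.*

*(a) $\theta(\Phi)\ge r$.*

*(b) $\pi_{\delta_r}(\Lambda^D\mathcal G)\ne0$.*

*(c) There are $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ such that $S\mapsto\Phi(USV^\top)$ is injective on $\mathbb S^r$.*

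*Proof.* In (c), the matrices $U$ and $V$ must have full column rank: otherwise take $S=yy^\top$ with $y\ne0$ in the kernel of one of them. So all three statements fail if $r>\min\{m,n\}$. Assume $r\le\min\{m,n\}$.

The vectors $\Phi(W_1),\dots,\Phi(W_D)$ are independent exactly when the orthogonal projections of the $W_k$ onto $\mathcal G$ are independent. This holds exactly when $W_1\wedge\dots\wedge W_D$ is not orthogonal to $\Lambda^D\mathcal G$.

Hence (a) says that some group translate of $\omega_{\delta_r}$ is not orthogonal to $\Lambda^D\mathcal G$. Statement (c) says the same of

$$
\omega_{\rm sym}:=\bigwedge_{1\le i\le j\le r}(E_{ij}+E_{ji}).
$$

By irreducibility, the translates of any nonzero vector of $M_{\delta_r}$ span $M_{\delta_r}$. It therefore suffices to prove that $\omega_{\rm sym}\in M_{\delta_r}$.

We may take $m=n=r$. Indeed, the summand $M_{\delta_r}$ for $r\times r$ matrices is spanned by translates of $\omega_{\delta_r}$, so it lies in the corresponding summand for $m\times n$ matrices.

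For $A\in GL_r$, the map $S\mapsto ASA^\top$ on $\mathbb S^r$ has determinant $(\det A)^{r+1}$. So the diagonal copy of $GL_r$ acts on $\omega_{\rm sym}$, and on each component $\pi_\nu\omega_{\rm sym}$, through $\det^{r+1}$. If $\pi_\nu\omega_{\rm sym}\ne0$, Schur's lemma gives

$$
S_{\nu'}(\mathbb R^r)\cong S_\nu(\mathbb R^r)^*\otimes{\det}^{r+1}.
$$

Comparing highest weights, we obtain

$$
\nu_i+\nu'_{r+1-i}=r+1\qquad(1\le i\le r).
$$

If the cell $(i,r+1-i)$ were missing from $\nu$, then $\nu_i\le r-i$ and $\nu'_{r+1-i}\le i-1$, contradicting this identity. Thus $\nu\supseteq\delta_r$. Both partitions have $D$ cells, so $\nu=\delta_r$. ∎

**Lemma A.2 (Rank descent).** *If $\operatorname{rank}T>\theta(\Phi)$, there is $T'$ with $\Phi(T')=\Phi(T)$, $\|T'\|_\star\le\|T\|_\star$ and $\operatorname{rank}T'<\operatorname{rank}T$.*

*Proof.* Take a compact singular value decomposition $T=U\Sigma V^\top$. By Lemma A.1 there is a symmetric $S\ne0$ with $\Phi(USV^\top)=0$. After changing its sign we may assume $\operatorname{tr}S\le0$, so $S$ has a negative eigenvalue.

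Let $\varepsilon>0$ be the largest number with $\Sigma+\varepsilon S\succeq0$. This matrix is singular. Then $T'=U(\Sigma+\varepsilon S)V^\top$ has smaller rank, the same image under $\Phi$, and trace norm $\operatorname{tr}\Sigma+\varepsilon\operatorname{tr}S\le\|T\|_\star$. ∎

For the lower bound, let $\mathcal C$ denote the space of leading $r\times r$ blocks of matrices in $\mathcal G$. Let $\mathrm{Skew}_r$ be the space of skew-symmetric $r\times r$ matrices.

**Lemma A.3 (Normal form).** *Let $r=\theta(\Phi)\ge1$. After replacing $\Phi$ by a suitable $\Phi_{A,B}$:*

*1. $\mathcal G$ contains a matrix $G=\operatorname{blkdiag}(I_r,G')$ with $\|G'\|_2<1$;*

*2. $\mathcal C+\mathrm{Skew}_r=\mathbb R^{r\times r}$.*

*Proof.* Passing to $\Phi_{A,B}$ replaces $\mathcal G$ by $A^\top\mathcal GB$. So we may multiply $\mathcal G$ on either side by invertible matrices.

Take vectors as in Definition 3.1, reverse the order of the $v_j$, and extend both families to bases. In these coordinates the vectors $\Phi(E_{ij})$, $i\le j\le r$, are independent. Equivalently, these entries can be prescribed freely on $\mathcal G$. This means that

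$$
\mathcal C+\mathfrak n=\mathbb R^{r\times r}, \tag{A.1}
$$

where $\mathfrak n$ is the space of strictly lower triangular matrices.

Choose $G\in\mathcal G$ whose leading block $L$ is lower triangular with unit diagonal. Multiply $\mathcal G$ on the left by $\operatorname{blkdiag}(L^{-1},I)$. Since $L^{-1}\mathfrak n=\mathfrak n$, identity (A.1) persists, and now

$$
G=\begin{bmatrix}I&G_{12}\\G_{21}&G_{22}\end{bmatrix}.
$$

Next multiply on the left by $\left[\begin{smallmatrix}I&0\\-G_{21}&I\end{smallmatrix}\right]$ and on the right by $\left[\begin{smallmatrix}I&-G_{12}\\0&I\end{smallmatrix}\right]$. Then scale the last $m-r$ rows by a small positive constant. These operations leave all leading blocks unchanged and give property 1.

Finally, let $\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)$. The space $\Delta^{-1}\mathrm{Skew}_r\Delta$ has the basis

$$
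E_{ij}-\varepsilon^{2(i-j)}E_{ji},\qquad i>j,
$$

which tends to the standard basis of $\mathfrak n$ as $\varepsilon\to0$. Spanning is an open condition, so (A.1) gives $\mathcal C+\Delta^{-1}\mathrm{Skew}_r\Delta=\mathbb R^{r\times r}$ for small $\varepsilon>0$. Multiply $\mathcal G$ on the left by $\operatorname{blkdiag}(\Delta,I)$ and on the right by $\operatorname{blkdiag}(\Delta^{-1},I)$. This fixes $G$ and gives property 2. ∎

**Proof of Theorem 4.1.** Part (i) follows by applying Lemma A.2 repeatedly to $\tilde T$.

For (ii), the case $\theta=0$ means $\Phi=0$ and is immediate. Otherwise let $r=\theta$, and write $\Phi$ for the map in the normal form of Lemma A.3. Put $T_0=\operatorname{blkdiag}(I_r,0)$ and $y_0=\Phi(T_0)$. Since $\|G\|_2=1$, every $T$ satisfies $\langle G,T\rangle\le\|T\|_\star$. We claim that

$$
\Phi(T)=y_0\ \text{ and }\ \langle G,T\rangle=\|T\|_\star\quad\Longleftrightarrow\quad T=T_0. \tag{A.2}
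$$

Clearly $T_0$ satisfies both conditions. Conversely, let $T=\sum_k\sigma_ka_kb_k^\top$ be a compact singular value decomposition. The second condition forces $a_k^\top Gb_k=1$ for each $k$. As $\|G'\|_2<1$, the vectors $a_k$ and $b_k$ are supported on the first $r$ coordinates and agree there. So $T=\operatorname{blkdiag}(S,0)$ with $S$ symmetric.

The first condition makes $S-I_r$ orthogonal to $\mathcal C$. Being symmetric, it is also orthogonal to $\mathrm{Skew}_r$. Property 2 gives $S=I_r$, which proves (A.2).

(a) Choose $w$ with $\Phi^\star w=G$ and set $b=y_0+\lambda w$. Up to an additive constant, the objective is

$$
\tfrac12\|\Phi(T)-y_0\|^2+\lambda\big(\|T\|_\star-\langle G,T\rangle\big).
$$

Both terms are nonnegative. By (A.2) they vanish together only at $T_0$.

(b) Let $T_\lambda$ be any global minimizer. Comparison with $T_0$ gives $\|T_\lambda\|_\star\le r$ and $g(\Phi(T_\lambda))\le\lambda r$. By lower semicontinuity, any limit point $T$ as $\lambda\to0$ has $\Phi(T)=y_0$ and $\|T\|_\star\le r$.

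Since $G\in\mathcal G$, we have $\langle G,T\rangle=\langle G,T_0\rangle=r$. Thus (A.2) gives $T=T_0$. The minimizers therefore converge to $T_0$, and every matrix close enough to $T_0$ has rank at least $r$.

The displayed formula follows from (i), (ii)(a) and $\theta(\Phi_{A,B})=\theta(\Phi)$. ∎

**Proof of Theorem 4.2.** If $\operatorname{rank}T_j>\theta(\Phi_j)$, apply Lemma A.2 to that block with the others fixed. The loss is unchanged, the penalty does not increase, and the total rank drops. This contradicts rank-minimality. ∎

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.3.** Put $r=\theta(\Phi)$. We may assume $r\ge1$, since otherwise $\Phi=0$.

*The inequality $r\le h(\Phi)$.* Take $U,V$ from Lemma A.1(c), and fix $\mathcal X,\mathcal Y$. The subspace

$$
\{z\in\mathbb R^r:Uz\in\mathcal X,\ Vz\in\mathcal Y\}
$$

has dimension $k\ge r-\operatorname{codim}\mathcal X-\operatorname{codim}\mathcal Y$. The symmetric matrices $S$ with range in this subspace form a space of dimension $t(k)$. The map $S\mapsto\Phi(USV^\top)$ embeds it in the span that defines $d_\Phi(\mathcal X,\mathcal Y)$. Hence $k\le\tau(d_\Phi(\mathcal X,\mathcal Y))$, as required.

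*The inequality $h(\Phi)\le2r$.* Call a set of cells *feasible* if the corresponding vectors $w_{ij}=\Phi(u_iv_j^\top)$ are independent for some choice of the $u_i$ and $v_j$. The set $\delta_r$ is feasible and $\delta_{r+1}$ is not.

Add the cells of $\delta_{r+1}\setminus\delta_r$ one at a time. We reach a feasible set $F\subsetneq\delta_{r+1}$ and a cell $(a,b)$, with $a+b=r+2$, such that $F\cup\{(a,b)\}$ is infeasible.

Fix vectors for which $\{w_{ij}:(i,j)\in F\}$ is independent, and let $\mathcal W$ be its span. Independence persists when $(u_a,v_b)$ varies in a small neighborhood. By infeasibility, throughout that neighborhood

$$
\Phi(u_av_b^\top)=\sum_{(i,j)\in F}c_{ij}(u_a,v_b)\,\Phi(u_iv_j^\top),
$$

and the coefficients are smooth by Cramer's rule.

Differentiate once in $u_a$ in an arbitrary direction $x$, and once in $v_b$ in an arbitrary direction $y$. The cells of $F$ in row $a$ have $j<b$, and those in column $b$ have $i<a$. At the base point we obtain

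$$
\Phi(xy^\top)-\sum_{j<b}(\partial_yc_{aj})\,\Phi(xv_j^\top)-\sum_{i<a}(\partial_xc_{ib})\,\Phi(u_iy^\top)=\sum_{(i,j)\in F}(\partial_x\partial_yc_{ij})\,w_{ij}\ \in\ \mathcal W.
$$

Let $\mathcal X$ be the common kernel of the $a-1$ linear functionals $x\mapsto\partial_xc_{ib}$. Let $\mathcal Y$ be the common kernel of the $b-1$ linear functionals $y\mapsto\partial_yc_{aj}$. Their codimensions sum to at most $a+b-2=r$.

For $x\in\mathcal X$ and $y\in\mathcal Y$ the identity gives $\Phi(xy^\top)\in\mathcal W$. Thus $d_\Phi(\mathcal X,\mathcal Y)\le|F|<t(r+1)$, and $h(\Phi)\le r+r$. ∎

### A.3 Proofs for Section 4.3

For partitions $\alpha^1,\dots,\alpha^N$, consider matrices divided into $N\times N$ blocks, where the $i$th diagonal block is the bounding rectangle of $\alpha^i$. Let $\Phi_\alpha$ record, for each $i$, the entries of that block in the diagram $\alpha^i$. Its space $\mathcal G$ consists of the matrices supported on these cells.

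We write $[\nu]$ for the irreducible representation of the symmetric group indexed by $\nu$. The Littlewood–Richardson coefficient $c^\nu_{\mu^1,\dots,\mu^N}$ is the multiplicity of $S_\nu$ in $\bigotimes_iS_{\mu^i}$. Equivalently, it is the multiplicity of $[\nu]$ in the representation induced from $[\mu^1]\boxtimes\dots\boxtimes[\mu^N]$.

**Lemma A.4 (Combining diagrams).** *If $\mu^i\subseteq\alpha^i$ for all $i$ and $c^{\delta_r}_{\mu^1,\dots,\mu^N}\ne0$, then $\theta(\Phi_\alpha)\ge r$.*

*Proof.* Write the matrix space as $X\otimes Y$, with block decompositions $X=\bigoplus_iX_i$ and $Y=\bigoplus_iY_i$. Put $D_i=|\mu^i|$, so that $D=\sum_iD_i=t(r)$.

View $\Lambda^D(X\otimes Y)$ as the space of tensors in $X^{\otimes D}\otimes Y^{\otimes D}$ on which each simultaneous permutation $(\sigma,\sigma)$ acts by $\operatorname{sgn}\sigma$. Let $\zeta$ be the central idempotent of $[\delta_r]$ in the group algebra of $\mathfrak S_D$, acting on the $X$ factors only. It commutes with every $(\sigma,\sigma)$. By Schur–Weyl duality, its restriction to $\Lambda^D(X\otimes Y)$ is $\pi_{\delta_r}$.

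Form $\omega_{\mu^i}$ in the $i$th diagonal block, and set

$$
\eta=\omega_{\mu^1}\otimes\dots\otimes\omega_{\mu^N},\qquad\omega=\sum_{\sigma\in\mathfrak S_D}\operatorname{sgn}(\sigma)\,(\sigma,\sigma)\eta.
$$

Then $\omega\in\Lambda^D\mathcal G$. By Lemma A.1 it suffices to show that $\zeta\omega\ne0$.

First let $\mathfrak S_D$ act on the $X$ factors alone. Under the Young subgroup $\mathfrak H=\prod_i\mathfrak S_{D_i}$, the vector $\eta$ generates a nonzero sum of copies of $[\mu^1]\boxtimes\dots\boxtimes[\mu^N]$. This follows from Schur–Weyl duality in each block. Distinct cosets of $\mathfrak H$ arrange the spaces $X_i$ in distinct orders, so they carry this module into independent subspaces.

The $\mathfrak S_D$-module generated by $\eta$ is therefore the induced module, and it contains $[\delta_r]$ by hypothesis. A central element that kills a generator kills the whole module. Hence $\zeta\eta\ne0$.

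Now consider the component of

$$
\zeta\omega=\sum_\sigma\operatorname{sgn}(\sigma)\,(\sigma,\sigma)\zeta\eta
$$

whose $Y$ factors lie in $Y_1^{\otimes D_1}\otimes\dots\otimes Y_N^{\otimes D_N}$. Only $\sigma\in\mathfrak H$ contribute to it. Each contributes $\zeta\eta$, because $(\sigma,\sigma)\eta=\operatorname{sgn}(\sigma)\eta$ for such $\sigma$. The component is $|\mathfrak H|\,\zeta\eta\ne0$. ∎

For $I=\{i_1<\dots<i_s\}\subseteq[r]$, put $\|I\|=\sum_{c=1}^s(i_c-c)$. We use the following published result.

**Fulton's theorem** (Fulton, 2000, Theorem 5). *Let $\alpha^1,\dots,\alpha^N,\gamma$ be partitions with at most $r$ parts. Suppose that*

$$
\sum_{k\in K}\gamma_k\le\sum_{i=1}^N\sum_{j\in I_i}\alpha^i_j
$$

*for all $1\le s\le r$ and all $s$-element sets $K,I_1,\dots,I_N\subseteq[r]$ with $\|K\|=\sum_i\|I_i\|$. Then there are partitions $\mu^i\subseteq\alpha^i$ with $c^\gamma_{\mu^1,\dots,\mu^N}\ne0$.*

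Fulton's statement requires only the Horn inequalities, which form a subfamily of those displayed.

**Lemma A.5 (The count is attained).** *We have $\theta(\Phi_\alpha)=\tau\big(\sum_i|\alpha^i|\big)$ in each of the following cases.*

*(a) $\alpha^i=\delta_{p_i}$, for arbitrary $p_i\ge1$.*

*(b) $N\ge2$, and every $\alpha^i$ is the rectangle with $p$ rows and $p+1$ columns.*

*Proof.* Let $r=\tau(\sum_i|\alpha^i|)$. Only the lower bound needs proof. In both cases each $\alpha^i$ has at most $r$ parts. For a partition $\beta$ and integers $s,p\ge1$, define

$$
m_s(\beta):=\min_{I\subseteq[r],\,|I|=s}\Big(\sum_{j\in I}\beta_j+\|I\|\Big),\qquad f_s(p):=\sum_{a=1}^p\min\{a,s\}.
$$

The number $f_s(p)$ is the sum of the first $s$ parts of $\delta_p$. For $s\le p$ it equals $sp-s(s-1)/2$. The ratio $f_s(p)/t(p)$ is the average of the nonincreasing sequence $\min\{1,s/a\}$ over $a\le p$, with weights $a$. Therefore

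$$
f_s(p)/t(p)\ \text{ is nonincreasing in }p. \tag{A.3}
$$

For $\gamma=\delta_r$ and $|K|=s$, we have $\sum_{k\in K}\gamma_k=f_s(r)-\|K\|$. So Fulton's inequalities all follow from

$$
\sum_im_s(\alpha^i)\ge f_s(r)\qquad(1\le s\le r). \tag{A.4}
$$

By Lemma A.4, it remains to verify (A.4).

(a) Consecutive parts of $\delta_p$, including its zero parts, differ by at most one. Hence $(\delta_p)_{i_c}+i_c-c\ge(\delta_p)_c$, and $m_s(\delta_p)\ge f_s(p)$. Since $p_i\le r$, property (A.3) gives

$$
\sum_im_s(\delta_{p_i})\ge\frac{f_s(r)}{t(r)}\sum_it(p_i)\ge f_s(r).
$$

(b) Let $\beta$ be the rectangle. Suppose $I$ has exactly $a$ elements in $[p]$, so $0\le a\le p$. Each of its other elements satisfies $i_c-c\ge p-a$. Thus

$$
\sum_{j\in I}\beta_j+\|I\|\ge a(p+1)+(s-a)(p-a)=sp-a(s-1-a).
$$

Maximizing $a(s-1-a)$ yields

$$
m_s(\beta)\ge sp-\frac{(s-1)^2}4\quad\text{for all }s,\qquad m_s(\beta)\ge p(p+1)\quad\text{for }s\ge2p+1.
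$$

If $N=2$, then $r=2p$, and

$$
2m_s(\beta)\ge2sp-\frac{s(s-1)}2=f_s(r).
$$

If $N\ge3$, then $r\ge2p+1$. For $s\le2p+1$ we have $(s-1)(2p+1)\le2ps$. Using this and then (A.3),

$$
m_s(\beta)\ge sp-\frac{p\,s(s-1)}{2(2p+1)}=p(p+1)\frac{f_s(2p+1)}{t(2p+1)}\ge p(p+1)\frac{f_s(r)}{t(r)}.
$$

For $s>2p+1$ the same final bound holds because $f_s(r)\le t(r)$. Summing over $i$ and using $Np(p+1)\ge t(r)$ proves (A.4). ∎

**Proof of Theorem 4.4.** (i) Fix all blocks except $T_Q$. A softmax row determines, and is determined by, the differences between its unmasked scores and one reference score in that row. These differences are affine in $T_Q$. Up to the factor $1/\sqrt{d_k}$, their linear parts are

$$
(k_{ib}-k_{ib_0})^\top T_Q\,x_{ia},\qquad k_{ib}=(W_K+T_K)x_{ib},
$$

where $b_0$ is the reference key of query $a$.

They define a bottleneck map with $d_{\rm att}$ coordinates, so its staircase rank is at most $\tau(d_{\rm att})$. The key differences span a space of dimension at most $\min\{d_k,\operatorname{rank}H,\sum_i(\varrho_i-1)\}$, which also bounds the staircase rank.

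For $T_K$, the linear parts are $q_{ia}^\top T_K(x_{ib}-x_{ib_0})$, where $q_{ia}=(W_Q+T_Q)x_{ia}$. The same bounds follow from the number of coordinates and the spans of the left and right vectors. Every other adapted block has a bottleneck, for instance the identity map. Theorem 4.2 now applies.

(ii) Assume $r\ge1$. Sequences of length one contribute nothing and may be ignored. Let $\alpha^i=\delta_{\varrho_i-1}$ in the causal case. In the unmasked case let $\alpha^i$ be the $(\varrho_i-1)\times\varrho_i$ rectangle. Then $\sum_i|\alpha^i|=d_{\rm att}$.

By Lemma A.5 there are matrices $U,V$, each with $r$ columns, such that

$$
\Psi(T'):=\Phi_\alpha(UT'V^\top),\qquad T'\in\mathbb R^{r\times r},
$$

has staircase rank $r$.

Name the rows of $U$ in block $i$ as $\kappa_{i2},\dots,\kappa_{i\varrho_i}\in\mathbb R^r$, and put $\kappa_{i1}=0$. Name the rows of $V$ in block $i$ as $h_{i\varrho_i},h_{i,\varrho_i-1},\dots$, in that order. In the causal case this leaves $h_{i1}$ undefined, and we set it to zero.

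The cell $(j,l)$ corresponds to key $b=j+1$ and query $a=\varrho_i+1-l$. The staircase condition $j+l\le\varrho_i$ is exactly $b\le a$. So, in both cases, $\Psi(T')$ lists

$$
(\kappa_{ib}-\kappa_{i1})^\top T'h_{ia}
$$

over all unmasked pairs $(a,b)$ with $b\ge2$.

Use the tokens $x_{ia}=(h_{ia},\kappa_{ia},e_a)$, where $e_a$ is a standard basis vector of $\mathbb R^{\max_i\varrho_i}$. Set $W_Q=0$. Choose $W_K$ and $W_V$ so that

$$
W_Kx_{ia}=(\kappa_{ia},0)\in\mathbb R^{d_k},\qquad W_Vx_{ia}=e_a,
$$

and let the output projection be the identity. The output for each query is then its row of attention probabilities, padded with zeros.

Let $\Phi(T_Q)$ list the score differences, with key $1$ as reference and without the factor $1/\sqrt{d_k}$. On matrices supported in the leading $r\times r$ block, $\Phi$ agrees with $\Psi$. Hence $\theta(\Phi)\ge r$.

Take $A,B,T_0$ from Theorem 4.1(ii) and make the replacements

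$$
x_{ia}\to B^\top x_{ia},\qquad W_K\to A^\top W_KB^{-\top},\qquad W_V\to W_VB^{-\top}.
$$

The values are unchanged, and the map of score differences becomes $\Phi_{A,B}$. Take as targets the outputs at $T_Q=T_0$. The squared output error is a continuous nonnegative function of $\Phi_{A,B}(T_Q)$ that vanishes exactly at $\Phi_{A,B}(T_0)$. Theorem 4.1(ii)(b) gives the claim.

For the key update, set $W_K=0$ and $W_Qx_{ia}=(h_{ia},0)$ instead. Restricting $T_K$ to its first $r$ rows and its second group of $r$ columns gives the map $T'\mapsto\Psi(T'^\top)$, which also has staircase rank $r$. The rest of the argument is the same, with $W_Q$ in place of $W_K$. ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 4.5.** (i) Put $\mathcal B(G)=\left[\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right]$. For $k\ge1$, let $\mathcal M_k\subset\mathbb S^{m+n}$ be the smooth manifold of matrices of nullity $k$. If the columns of $R_0=\left[\begin{smallmatrix}U_0\\V_0\end{smallmatrix}\right]$ are a basis of $\ker M$, the normal space of $\mathcal M_k$ at $M$ is $\{R_0SR_0^\top:S\in\mathbb S^k\}$.

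By Sard's theorem, almost every $P$ is a regular value of all the finitely many maps

$$
\mathcal M_k\times\mathcal G\to\mathbb S^{m+n},\qquad(M,G)\mapsto M-\lambda I-\mathcal B(G).
$$

Fix such a $P$. This choice involves neither the loss nor the width.

Let $R\ne0$ be a stationary point. The loss is constant along $\ker\Phi$, so its gradient $G$ with respect to $T$ lies in $\mathcal G$. Stationarity reads $MR=0$, where $M=\mathcal B(G)+\lambda I+P$. Thus $M\in\mathcal M_k$ for some $k\ge\operatorname{rank}R$, and $(M,G)$ is a preimage of $P$.

Regularity says that no nonzero normal vector $R_0SR_0^\top$ is orthogonal to $\mathcal B(\mathcal G)$. Since

$$
\langle R_0SR_0^\top,\mathcal B(\tilde G)\rangle=2\langle U_0SV_0^\top,\tilde G\rangle\qquad(\tilde G\in\mathcal G),
$$

the map $S\mapsto\Phi(U_0SV_0^\top)$ is injective. Lemma A.1 gives $k\le\theta(\Phi)$.

(ii) Let $\mathcal Z$ be the closed set of tuples $Z=\{Z_j\}$ with $Z_j\succeq0$ and $\operatorname{rank}Z_j$ at most the width of block $j$. The objective (4.1) equals $F_P(\{R_jR_j^\top\})$, where

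$$
F_P(Z)=\mathcal L(\{\bar Z_j\})+\tfrac12\sum_j\langle\lambda_jI+P_j,Z_j\rangle
$$

and $\bar Z_j$ is the upper-right block of $Z_j$.

Take a closed ball $\mathbb B$, with rational center and radius, that meets $\mathcal Z$. The function $P\mapsto\min_{\mathcal Z\cap\mathbb B}F_P$ is finite and concave on the space of all tuples of symmetric matrices. Every minimizer $Z$ gives a supergradient $Z/2$. A finite concave function is differentiable almost everywhere. Hence, for almost every $P$, the minimizer is unique on each of these countably many sets. Fix such a $P$.

Let $\{R_j\}$ be a local minimizer of (4.1), and put $Z_j=R_jR_j^\top$. We first show that $Z$ is a local minimizer of $F_P$ on $\mathcal Z$. Otherwise there are points $Z^{(k)}\to Z$ in $\mathcal Z$ with smaller values. Write $Z_j^{(k)}=R_j^{(k)}R_j^{(k)\top}$ and pass to a subsequence along which the factors converge. Each limit has the same Gram matrix as $R_j$, so it equals $R_jO_j$ with $O_j$ orthogonal. Then $R_j^{(k)}O_j^\top\to R_j$ with smaller objective values, a contradiction.

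It follows that $Z$ minimizes $F_P$ on some rational ball containing $Z$ in its interior. By the choice of $P$, it is a strict local minimizer.

Let the columns of $R_0=\left[\begin{smallmatrix}U_0\\V_0\end{smallmatrix}\right]$ be a basis of the range of $Z_j$. If $\operatorname{rank}Z_j>\theta(\Phi_j)$, Lemma A.1 gives a symmetric $S\ne0$ with $\Phi_j(U_0SV_0^\top)=0$. For small $|\varepsilon|$, replacing $Z_j$ by $Z_j+\varepsilon R_0SR_0^\top$ stays in $\mathcal Z$ and preserves the loss. Along this segment $F_P$ is affine in $\varepsilon$, which contradicts strictness.

(iii) Let $F$ be the trace-norm objective, whose unique minimizer is $T_0$. Let $(U,V)$ minimize (4.1). We compare it with a balanced factorization of $T_0$, as in the transfer theorem of Nguyen-Chi et al. Using $P\succeq0$ and $\|UV^\top\|_\star\le\frac12(\|U\|_F^2+\|V\|_F^2)$, we get

$$
F(UV^\top)\le F(T_0)+\|P\|_2\|T_0\|_\star.
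$$

Since $F$ is continuous and coercive, $UV^\top\to T_0$ as $P\to0$. For all sufficiently small $P$, therefore, $\operatorname{rank}R\ge\operatorname{rank}(UV^\top)\ge\theta(\Phi)$. ∎
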